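# On the Optimal Sample Complexity of Node-Individualized Graph Neural Networks with Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each node its own identifier makes message passing graph neural networks (GNNs) universal, at a statistical price. Pellizzoni, Schulz, Chen and Borgwardt showed that the VC dimension $d$ of the resulting model is the number of relabeled graphs, which can exceed the number $N$ of original graphs by a factor of about $n!$. Their theorem gives sample complexity $O(d/\epsilon^2)$, and they left open the effect of resampling the identifiers. We determine the minimax sample complexity when each training graph is individualized $r$ times and each test graph $s$ times. Up to universal constants, it is

$$\frac{N}{\epsilon^2}+\frac{d}{rs\,\epsilon}\cdot\min\Big\{\frac1\epsilon,\ \max\Big\{1,\sqrt{\frac{s}{r-1}}\Big\}\Big\}.$$

Thus the savings from training and test seeds multiply. The bound is attained by a max-pooled GNN, for every individualization scheme and every seed distribution. We also lower the VC dimension itself to $O(N\log t+d/t^2)$ by chaining $O(t)$ calls to the scheme through a random hash function, and we give a covering number bound for arbitrary relabelings.

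## 1 Introduction

Message passing GNNs cannot separate graphs that the Weisfeiler–Leman (WL) test fails to separate [12, 21]. Node individualization schemes remove this obstacle by making the node labels distinct. Examples include random node initializations [1], Relational Pooling (RP) [13], CLIP [7], and individualization-refinement schemes [9] such as the Tinhofer scheme [16].

These schemes usually produce many different relabelings of the same graph. Pellizzoni et al. [16, Theorem 1] proved that each relabeling adds one to the VC dimension of a maximally expressive GNN. Their analysis uses one random seed per graph. In practice, seeds are redrawn at every epoch, and predictions are pooled over several seeds [7, 13]. The sample complexity under resampling is posed as an open question in [16, Sections 4.1 and 6].

This paper answers that question for maximally expressive GNNs. Our contributions are the following:

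- We determine the optimal excess risk, without logarithmic factors, for all numbers of examples, training seeds and test seeds (Theorem 1). The rate of [16] is the case $r=s=1$.
- We prove lower bounds for fixed schemes, including RP, against all learners that only compare relabeled graphs for equality (Theorem 2).
- We turn any individualization scheme into one whose VC dimension falls quadratically with its running time, down to nearly $N$ (Theorem 3).
- We show that, on data separated by a margin, resampling divides the covering number of the relabeled graphs by $rs$ (Theorem 4).

### 1.1 Related work

**Node individualizations** The closest work is [16], which builds on the connection between WL and VC dimension in [11]. Bechler-Speicher et al. [4] observe that resampling alone need not make a trained GNN invariant. Nerem et al. [14] give a covering-based guarantee for random-feature GNNs when sufficiently many initializations are used, and Sverdlov et al. [18] compare canonizations through covering numbers.

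**Data augmentation** Shao et al. [17] study learning with complete orbits. Our lower bound extends their idea of splitting a shattered set into two orbits at random. For partial augmentation, Tahmasebi et al. [19] prove a tight squared error bound for projection estimators, whose analogue here is $(N+d/r)/m$. Yang et al. [22] show that consistency constraints can outperform training on augmented data, and for $s=1$ our learner is an instance of their constrained estimator. Propagating labels between examples that share a view goes back to co-training [6]; see [15] for recent transductive rates. Our main addition is the sharp joint dependence on $r$ and $s$.

**Collision search** Anders and Schweitzer [2] test isomorphism by finding birthday collisions among random individualizations. The same effect produces our factor $rs$. Our chained scheme uses the distinguished points of cryptographic collision search [20, 5], and its analysis uses the shrinking images of a random mapping, studied in the uniform case in [8].

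## 2 Preliminaries

Let $\mathcal G$ be a set of node-labeled graphs of bounded size, with $N=|\mathcal G/{\simeq}|<\infty$ isomorphism classes, indexed by $i$. We write $\simeq_{\rm WL}$ for indistinguishability by color refinement. Class labels lie in $\{\pm1\}$, and $\operatorname{sign}(0)=1$.

### 2.1 Relabelings and views

A *relabeling function* $\mathrm{Rel}(G,\omega)$ uses a seed $\omega\in\Omega$ to replace each node label with a new one, taken from a finite set, that determines the old one. It is an *individualization scheme* if all nodes of the output have distinct labels, possibly after color refinement.

We call the isomorphism class of $\mathrm{Rel}(G,\omega)$ a *view* of $G$. Non-isomorphic graphs have no view in common. The view of an individualized graph is easy to compute, by sorting its nodes by color.

Seeds are drawn independently of each other and of the data. We assume that the law $\mu_G$ of the view depends only on the class of $G$, which can be enforced by shuffling the nodes first. For class $i$ we denote this law by $\mu_i$ and the number of views by $K_i$. Every view has positive probability, but $\mu_i$ need not be uniform.

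### 2.2 Graph neural networks

As in [16], $\mathrm{GNN}^{\rm bin}$ denotes the $\{0,1\}$-valued message passing GNNs, with enough depth and width to be as expressive as color refinement. Our starting point is the following result.

**Theorem A** ([16, Theorem 1]). *For every relabeling function, the VC dimension of $\mathrm{GNN}^{\rm bin}\circ\mathrm{Rel}$ on $\mathcal G\times\Omega$ is $d=|\mathrm{Rel}(\mathcal G)/{\simeq_{\rm WL}}|$. For an individualization scheme, $d$ is the number of views, $\sum_iK_i$.*

In particular, for an individualization scheme every binary function of the views is computed by a GNN. Empirical risk minimization on $m$ examples has expected excess risk $O(\sqrt{d/m})$.

## 3 Resampling schemes

**Definition 1.** Draw $m$ labeled training graphs and one test graph independently from the same distribution. An *$(r,s)$-learner* receives the label and $r$ independent views of each training graph, and $s$ independent views of the test graph. It outputs a possibly randomized prediction $\hat y$. It is *comparison-based* if the law of $\hat y$ is unchanged when all views are renamed by a bijection.

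Let $p_i$ be the probability of class $i$ and $\eta_i=\mathbb E[y\mid\text{class }i]$. The expected excess 0-1 risk over the best invariant classifier is

$$\mathcal E=\sum_ip_i|\eta_i|\ \mathbb P\big(\hat y\neq\operatorname{sign}\eta_i\mid\text{the test graph is in class }i\big).\tag{1}$$

For an individualization scheme, this is also the excess risk over the best member of $\mathrm{GNN}^{\rm bin}\circ\mathrm{Rel}$.

**Definition 2.** The learner LINK joins two examples, training or test, whenever they share a view. It predicts the sign of the sum of the training labels in the connected component of the test example.

LINK is comparison-based and needs no knowledge of the scheme. Training amounts to sorting $mr$ views and computing connected components, and a prediction takes $s$ lookups. The predictor is a GNN that is max-pooled over seeds, as in CLIP, and followed by a linear layer.

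**Proposition 1.** *Let $\mathrm{Rel}$ be an individualization scheme. For every training set there are at most $m$ networks $g_\Gamma\in\mathrm{GNN}^{\rm bin}$ and integers $Y_\Gamma$ such that, on all test views $z_1,\dots,z_s$, LINK outputs $\operatorname{sign}\big(\sum_\Gamma Y_\Gamma\max_lg_\Gamma(z_l)\big)$.*

## 4 Sample complexity bounds

Section 4.1 gives the optimal rates, Section 4.2 lowers the VC dimension, and Section 4.3 treats covering numbers. All proofs are in Sections B and C.

### 4.1 Optimal rates

For $m,r,s\geq1$, define

$$\kappa=\max\Big\{1,\sqrt{\tfrac{s}{r-1}}\Big\},\qquad\psi(u)=\min\{\sqrt u,\ \kappa u\},\qquad\Phi(N,d)=\min\Big\{1,\ \sqrt{\tfrac Nm}+\psi\Big(\frac d{mrs}\Big)\Big\}.$$

For $r=1$ we set $\kappa=\infty$ and $\psi(u)=\sqrt u$.

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that the following hold for all $m,r,s\ge1$.*

*(a) For every individualization scheme with $N$ classes and VC dimension $d$, and every data distribution, LINK has $\mathcal E\le c_2\,\Phi(N,d)$.*

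*(b) For all $d\ge N\ge3$ and every $(r,s)$-learner, there are an individualization scheme with these parameters and a distribution on which $\mathcal E\ge c_1\,\Phi(N,d)$.*

For $\epsilon$ below a universal constant, solving for $m$ gives the formula in the abstract. Its regimes are as follows.

| Seeds | Optimal number of examples, up to constants |
|---|---|
| $r=s=1$, as in [16] | $d/\epsilon^2$ |
| $r\ge2$ and $s\le r$ | $N/\epsilon^2+d/(rs\,\epsilon)$ |
| $2\le r\le s\le r/\epsilon^2$ | $N/\epsilon^2+d/(r^{3/2}s^{1/2}\epsilon)$ |
| $r=1$, or $s\ge r/\epsilon^2$ | $N/\epsilon^2+d/(rs\,\epsilon^2)$ |

Part (b) shows that no better guarantee can be stated in terms of $N$ and $d$. Its hard schemes rename node labels in a way unknown to the learner. For a known scheme, a learner could instead discard the identifiers and canonize the graph [3], so a lower bound must restrict the learner. We consider comparison-based learners, which, like the hypothesis class in Theorem A, treat all views alike.

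Call two classes *twins* if a bijection between their views carries one law $\mu_i$ to the other.

**Theorem 2.** *Fix an individualization scheme with $J\ge1$ disjoint pairs of twins and at least one further class.*

*(a) If LINK has excess risk $\epsilon$ on a distribution supported on the paired classes, then on some distribution every comparison-based learner has $\mathcal E\ge\epsilon/16$.*

*(b) Suppose both classes of pair $j$ have the uniform law on $K_j$ views, and let $d_0=\sum_{j\le J}K_j$. Then every comparison-based learner has $\mathcal E\ge c_1\Phi(N,d_0)$ on some distribution.*

**Relational Pooling** On all unlabeled graphs with $n$ nodes, RP with a uniformly random enumeration has uniform view laws and $d=2^{\binom n2}$. Almost all graphs are asymmetric [10], so $d=(1+o(1))\,n!\,N$, and pairing asymmetric classes gives $d_0=(1/2-o(1))d$. The table is therefore tight for RP among comparison-based learners. When $\epsilon\,n!\ge4$, reaching the invariant sample complexity $N/\epsilon^2$ takes $r=s=\Theta(\sqrt{\epsilon\,n!})$ seeds. With $s=1$ it takes $r=\Theta(\epsilon\,n!)$.

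**Tinhofer algorithm** If the algorithm makes at most $I$ individualization steps on graphs with at most $n$ nodes, then $K_i\le n^I$. Hence $r=s=\lceil n^{I/2}\rceil$ gives excess risk $O(\sqrt{N/m})$. In [16, Lemma 1], this rate is obtained for WL-amenable graphs, on which the scheme is canonical.

**Discussion** For intuition, consider $M$ training graphs from a class with $K$ equally likely views. For large $K$, about $Mrs/K$ of them share a view with the test graph. Once $Mr(r-1)/K$ exceeds a constant, the training graphs also form a giant component, and one shared view gives access to a constant fraction of all $M$ labels. The hardest distributions in the third row of the table lie just below this threshold.

### 4.2 VC dimension

If seeds may depend on earlier views, resampling also yields a new scheme for an ordinary GNN. Fix an integer $t\ge1$. Let a random hash function assign to each view $z$ a seed $h(z)$, and *mark* $z$ with probability $1/t$, all independently. The same hash function is used for all graphs.

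Let $G_z$ be the graph obtained from $z$ by sorting the nodes by color and restoring the old labels. Let $F(z)$ be the view of $\mathrm{Rel}(G_z,h(z))$. The scheme $\mathrm{Chain}_t(G,\omega)$ starts from the view $z_0$ of $\mathrm{Rel}(G,\omega)$ and, for $j=0,1,\dots$, proceeds as follows.

1. If $z_j$ was visited before, return the lexicographically least view on the cycle just closed.
2. Otherwise, if $j\ge t$ and $z_j$ is marked, return $z_j$.
3. Otherwise, set $z_{j+1}=F(z_j)$.

Tracking the node orders turns the returned view into a relabeling of $G$. For every hash function, $\mathrm{Chain}_t$ is thus an individualization scheme, and the model remains universal.

**Theorem 3.** *Let $\mathrm{Rel}$ be an individualization scheme with VC dimension $d$. In expectation over the hash function, $\mathrm{Chain}_t$ makes at most $2t$ calls to $\mathrm{Rel}$ on any given input, and*

$$\mathbb E\ \mathrm{VC}\big(\mathcal G\times\Omega,\ \mathrm{GNN}^{\rm bin}\circ\mathrm{Chain}_t\big)\le\frac{13\,d}{t^2}+N(1+2\ln t).$$

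This bound controls the generalization gap of every GNN in the class, however it is trained.

### 4.3 Covering numbers

Now let $\mathrm{Rel}$ be any relabeling function, and let $\mathrm{dist}$ be a pseudometric on views. Let $\overline{\mathrm{dist}}(G,H)$ be the least $\rho$ such that $\mu_G$ and $\mu_H$ can be coupled within distance $\rho$ almost surely. Denote by $\mathcal N(\rho)$ the $\rho$-covering number of the views under $\mathrm{dist}$, and by $\overline{\mathcal N}(\rho)$ that of $\mathcal G$ under $\overline{\mathrm{dist}}$, with centers in $\mathcal G$.

The *nearest-view learner* finds a closest pair of a test view and a training view, and outputs the label of the latter.

**Theorem 4.** *Suppose some $L$-Lipschitz function $f$ of the views, such as a GNN, satisfies $y(2f(z)-1)\ge\gamma>0$ almost surely. Then, for $0\le\rho<\gamma/(4L)$, the nearest-view learner satisfies*

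$$\mathbb P(\hat y\ne y)\le\frac1{m+1}\Big(\overline{\mathcal N}(\rho)+\frac{\mathcal N(\rho)}{rs}\Big).$$

**Discussion** For RP on $n$-node graphs with the unit-cost edit distance, $\overline{\mathrm{dist}}$ is at most the edit distance of the original graphs: give matched nodes the same identifier. The undivided term then does not depend on the identifiers.

Taking the discrete metric on WL classes and $\rho=0$ gives error at most $(N+d/(rs))/(m+1)$, for every relabeling function and every distribution realizable by $\mathrm{GNN}^{\rm bin}\circ\mathrm{Rel}$. This is optimal up to a constant (Remark 1).

## 5 Conclusion

We determined how training and test seeds together reduce the sample complexity of node-individualized GNNs. Their effects multiply, so about $\sqrt{d/N}$ seeds on each side remove the statistical cost of individualization. The corresponding rates for GNNs of bounded size, and for seed budgets allocated adaptively across graphs, are left for future work.

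## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In *IJCAI*, 2021.

[2] M. Anders and P. Schweitzer. Engineering a fast probabilistic isomorphism test. In *ALENEX*, 2021.

[3] L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In *STOC*, 2019.

[4] M. Bechler-Speicher et al. Towards invariance to node identifiers in graph neural networks. arXiv:2502.13660, 2025.

[5] D. J. Bernstein and T. Lange. Computing small discrete logarithms faster. In *INDOCRYPT*, 2012.

[6] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[7] G. Dasoulas, L. Dos Santos, K. Scaman, and A. Virmaux. Coloring graph neural networks for node disambiguation. In *IJCAI*, 2020.

[8] P. Flajolet and A. M. Odlyzko. Random mapping statistics. In *EUROCRYPT*, 1989.

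[9] B. J. Franks, M. Anders, M. Kloft, and P. Schweitzer. A systematic approach to universal random features in graph neural networks. *TMLR*, 2023.

[10] F. Harary and E. M. Palmer. *Graphical Enumeration*. Academic Press, 1973.

[11] C. Morris, F. Geerts, J. Tönshoff, and M. Grohe. WL meet VC. In *ICML*, 2023.

[12] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

[13] R. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Relational pooling for graph representations. In *ICML*, 2019.

[14] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[15] A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

[16] P. Pellizzoni, T. H. Schulz, D. Chen, and K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. In *NeurIPS*, 2024.

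[17] H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. In *NeurIPS*, 2022.

[18] Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: A generalization perspective. arXiv:2605.11008, 2026.

[19] B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.

[20] P. C. van Oorschot and M. J. Wiener. Parallel collision search with cryptanalytic applications. *Journal of Cryptology*, 12:1–28, 1999.

[21] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

[22] S. Yang, Y. Dong, R. Ward, I. S. Dhillon, S. Sanghavi, and Q. Lei. Sample efficiency of data augmentation consistency regularization. arXiv:2202.12230, 2022.

## A Limitations

This work is theoretical and reports no experiments. Like Theorem A, it concerns maximally expressive GNNs, and $N$ itself can be very large. Our risk bounds hold in expectation. Theorem 2 does not cover training methods whose inductive bias relates different views. Theorem 3 assumes an ideal random hash function. Unlike [16, Theorem 4], our Theorem 4 assumes separable data and covers the whole domain, so neither statement contains the other.

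## B Definitions and Lemmas

### B.1 Definitions

**Definition 3.** Draw one test list of length $s$ and $M$ training lists of length $r$, with all entries independent of law $\mu$. Join two lists if they share an element. Let $T(\mu,M)$ be the number of training lists in the component of the test list. We write $T_{\mu,p}$ for this variable when $M\sim\mathrm{Bin}(m,p)$.

We use two standard facts. The first is

$$\mathbb E\,\frac1{1+\mathrm{Bin}(M,q)}=\frac{1-(1-q)^{M+1}}{(M+1)q}\le\frac1{(M+1)q}.\tag{2}$$

For the second, let $\sigma$ be a uniform sign, and observe $T$ conditionally independent signs of mean $\sigma\Delta$. If $Q_\pm$ are the two laws of the observations, Cauchy–Schwarz shows that any guess of $\sigma$ fails with probability at least

$$\tfrac12\sum\min\{Q_+,Q_-\}\ \ge\ \tfrac14\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\tfrac14(1-\Delta^2)^T,\tag{3}$$

where $0^0=1$. Note that $(1-\Delta^2)^T\ge1-\Delta^2T$.

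### B.2 Lemmas from Section 4.1

**Lemma 1.** *Let $S$ be the set of values of $t$ independent draws from a law $\mu$ on $K$ points.*

*(a) For every measure $\nu$ that is positive on the support of $\mu$,*

$$\mathbb E\frac1{\nu(S)}\le\sum_z\frac{\mu(z)^2}{\nu(z)}+\frac1t\sum_z\frac{\mu(z)}{\nu(z)},$$

*with sums over that support. In particular, $\mathbb E[1/\mu(S)]\le1+K/t$.*

*(b) For $x\ge0$, $\ \mathbb P(\mu(S)\le x)\le\big(ex(1+K/t)\big)^t$.*

*Proof.* Let $n_z$ count the draws equal to $z$. By Cauchy–Schwarz, $t^2\le\nu(S)\sum_zn_z^2/\nu(z)$. Since $\mathbb En_z^2\le t^2\mu(z)^2+t\mu(z)$, we get (a).

There are $\binom{K+t-1}t\le(e(1+K/t))^t$ possible vectors $(n_z)$. A vector whose support has mass at most $x$ occurs with probability at most $x^t$, because all draws must fall in that support. This gives (b). ∎

**Lemma 2.** *Let $\mu$ be any law on $K$ points, $M\ge0$, $T=T(\mu,M)$ and $v=K/((M+1)rs)$. For a universal constant $c_3$,*

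$$\mathbb E(1+T)^{-1/2}\le c_3\big((M+1)^{-1/2}+\psi(v)\big).$$

*Proof.* **Direct neighbors.** Let $S_0$ be the set of test entries. Given $S_0$, each training list meets it independently with probability

$$1-(1-\mu(S_0))^r\ge\frac{r\mu(S_0)}{1+r\mu(S_0)}.$$

By (2) and Lemma 1(a),

$$\mathbb E\frac1{1+T}\le\frac{1+(1+K/s)/r}{M+1}\le\frac2{M+1}+v.$$

Jensen's inequality gives $\mathbb E(1+T)^{-1/2}\le\sqrt{2/(M+1)}+\sqrt v$.

Put $\beta=1/250$. If $\kappa^2v\ge\beta$, then $\sqrt v\le\psi(v)/\sqrt\beta$ and we are done. We may therefore assume

$$r\ge2,\qquad v<\beta,\qquad\frac K{(M+1)r^2}<\beta.\tag{4}$$

**Exploring the component.** Let $a=\lfloor r/2\rfloor\ge r/3$. Call the first $a$ entries of a training list its *head* and the next $a$ its *tail*.

Suppose $j$ lists have been processed, and let $H_j$ count all training lists whose head meets $S_j$. This count includes the processed lists. If $H_j>j$, process the first unprocessed list among them, adding its tail to $S_j$ to form $S_{j+1}$. Otherwise stop, and set $T'=j$. Every processed list is in the test component, so $T\ge T'$.

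The choice of a list never depends on an unread tail. We can therefore read the test list and the successive tails from one infinite i.i.d. sequence that is independent of the heads. Then $S_j$ is the set of its first $t_j=s+ja$ terms, which defines $S_j$ and $H_j$ for all $j$. We have $\mathbb P(T'=j)\le\mathbb P(H_j\le j)$. Given $S_j$, the variable $H_j$ is $\mathrm{Bin}(M,q_j)$ with $q_j=1-(1-\mu(S_j))^a$.

If $q_j\le x\le1/2$, then $\mu(S_j)\le2x/a$. Put $B_j=2e(1+K/(at_j))$. Lemma 1(b) and $t_j\ge j+1$ give

$$\mathbb P(q_j\le x)\le\min\{1,(B_jx)^{t_j}\}\le(B_jx)^{j+1}.$$

This also holds for $x>1/2$, where $B_jx>1$.

For $j<M$, let $U$ be the $(j+1)$-st smallest of $M$ fresh independent uniform variables on $[0,1]$. Then $\mathbb P(H_j\le j)=\mathbb P(q_j<U)$, and $\mathbb EU^{j+1}=\prod_{l=0}^j\frac{j+1+l}{M+1+l}$. Hence

$$\mathbb P(T'=j)\le b_j^{\,j+1},\qquad b_j=\frac{2e(2j+1)}{M+1}\Big(1+\frac K{at_j}\Big).$$

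**Summing over early stops.** We bound $b_j$ in two ways. From $t_j\ge s$,

$$b_j\le2e(2j+1)\Big(\frac1{M+1}+3v\Big).$$

If $2j+1\le\beta(M+1)$, then $j<M$. In this case the inequality $(2j+1)/t_j\le1/s+2/a$ and (4) give

$$b_j\le2e(\beta+3\beta+18\beta)<\tfrac12.$$

Using the first bound for one factor of $b_j^{\,j+1}$ and the second for the rest,

$$\mathbb P\big(2T+1\le\beta(M+1)\big)\le2e\Big(\frac1{M+1}+3v\Big)\sum_{j\ge0}\frac{2j+1}{2^j}=12e\Big(\frac1{M+1}+3v\Big).$$

Outside this event, $(1+T)^{-1/2}\le\sqrt{2/(\beta(M+1))}$. Since $v<1$, we have $v\le\psi(v)$, and the claim follows. ∎

The next two lemmas concern the following *paired model*. For $j\le J$, let $\mu_j$ be a law on $\{1,\dots,K_j\}$. Let $\tau=(\tau_{j,k})$ be independent uniform signs, hidden from the learner. For each $j$ and $\sigma\in\{\pm1\}$ there is a class $(j,\sigma)$ with probability $P_j/2$ and label mean $\sigma\Delta_j$, where $\Delta_j\in[0,1]$. A view of this class is $(j,k,\sigma\tau_{j,k})$, with *index* $k\sim\mu_j$. The remaining probability $1-\sum_jP_j$ goes to a further class, with separate views and a constant label.

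**Lemma 3.** *In the paired model, every learner satisfies*

$$\mathbb E_\tau\,\mathcal E\ge\frac14\sum_jP_j\Delta_j\ \mathbb E(1-\Delta_j^2)^{T_{\mu_j,P_j}}.$$

*Proof.* Condition on the test example lying in pair $j$, and let $\sigma_0$ be its sign. Join two examples of pair $j$ if they share an index, and let $\Gamma$ be the component of the test example. The number $T$ of training examples in $\Gamma$ has the law of $T_{\mu_j,P_j}$.

Reveal all views, the classes of all examples outside $\Gamma$, and the products $\sigma_l\sigma_0$ for $l\in\Gamma$. Consider the map that flips the signs of all examples in $\Gamma$, together with $\tau_{j,k}$ for all indices $k$ used in $\Gamma$. No example of pair $j$ outside $\Gamma$ uses these indices. The map is therefore an involution that preserves the joint law of $\tau$, classes and indices, and fixes everything revealed. Since it flips $\sigma_0$, this sign is uniform given the revealed information.

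Now reveal the training labels. Those outside $\Gamma$ are conditionally independent of $\sigma_0$ and of those inside. For training examples in $\Gamma$, the variables $y_l\sigma_l\sigma_0$ are, given $\sigma_0$, independent signs of mean $\sigma_0\Delta_j$. Apply (3) and then (1). ∎

**Lemma 4.** *Suppose all $\mu_j$ are uniform, and let $d_0=\sum_jK_j$ and $u=d_0/(mrs)$. There are $P_j$ and $\Delta_j$ for which every learner has $\mathbb E_\tau\mathcal E\ge\min\{1,\psi(u)\}/24$.*

*Proof.* Take $P_j=PK_j/d_0$ and $\Delta_j=\Delta$, and let $T=T_{\mu_j,P_j}$. A union bound gives $\mathbb P(T\ge1)\le mP_jrs/K_j=P/u$. With $\Delta=1$ and $P=\min\{1,u/2\}$, Lemma 3 yields

$$\mathbb E_\tau\mathcal E\ge P/8\ge\min\{1,u\}/16.\tag{5}$$

This proves the claim if $\kappa=1$.

Let $\kappa>1$, so that $\kappa^{-2}=(r-1)/s$. Consider a shortest path of length $l$ from the test list to a training list. Each intermediate list meets its two neighbors at different positions, since otherwise the path could be shortened. The path thus gives $l$ equalities on disjoint pairs of positions, and any such set of equalities has probability $K_j^{-l}$.

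There are $sr(r(r-1))^{l-1}$ choices of positions. The expected number of ordered choices of $l$ distinct training lists is at most $(mP_j)^l$. Therefore

$$\mathbb ET\le\frac Pu\sum_{l\ge1}\Big(\frac P{u\kappa^2}\Big)^{l-1}.$$

Choose $P=\min\{1,u\kappa^2/2\}$ and $\Delta^2=\min\{1,u/(4P)\}$. Then $\mathbb ET\le2P/u$ and $\Delta^2\,\mathbb ET\le1/2$. By Lemma 3,

$$\mathbb E_\tau\mathcal E\ge\frac{P\Delta}8=\frac18\min\Big\{1,\frac{u\kappa^2}2,\frac{\sqrt u}2,\frac{u\kappa}{\sqrt8}\Big\}\ge\frac{\min\{1,\psi(u)\}}{24}.\qquad∎$$

### B.3 Lemmas from Section 4.2

The next proof adapts the moment duality of the Wright–Fisher chain.

**Lemma 5.** *Let $\mu$ have full support on a set $Z$ of size $K$, and let $F:Z\to Z$ have independent values of law $\mu$. Call $z$ deep if it ends a path $w,F(w),\dots,F^t(w)=z$ of distinct points. The expected number of deep points is at most $\max\{12K/t,\sqrt{12K}\}$.*

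*Proof.* Fix $z$. Define $A_0=\{z\}$, $U_{-1}=Z$, and

$$U_j=U_{j-1}\setminus A_j,\qquad A_{j+1}=\{w\in U_j:F(w)\in A_j\}.$$

Then $z$ is deep exactly when $A_t\ne\emptyset$. Put $x_j=\mu(A_j)/\mu(U_{j-1})$, with $0/0=0$. Given $A_0,\dots,A_j$, the values of $F$ on $U_j$ are independent with law $\mu(\cdot\mid U_{j-1})$. Each point of $U_j$ therefore joins $A_{j+1}$ independently with probability $x_j$.

Let $g(k)=K(1-(1-1/K)^k)$. For integers $k\ge1$, we claim that

$$\mathbb E\big[(1-x_{j+1})^k\mid A_0,\dots,A_j\big]\ge(1-x_j)^{\lceil g(k)\rceil}.\tag{6}$$

This is trivial if $U_j=\emptyset$ or $x_j=1$. Otherwise, the left side is the probability that $k$ independent draws from $\mu(\cdot\mid U_j)$ avoid $A_{j+1}$. It equals $\mathbb E(1-x_j)^V$, where $V$ is the number of distinct values drawn. Concavity of $p\mapsto1-(1-p)^k$ gives $\mathbb EV\le g(k)$, and (6) follows by Jensen's inequality.

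Let $k_0=K$ and $k_{j+1}=\lceil g(k_j)\rceil$, a non-increasing sequence. We have $\mathbb P(A_t=\emptyset)\ge\mathbb E(1-x_{t-1})^K$. Applying (6) $t-1$ times gives

$$\mathbb P(A_t\ne\emptyset)\le1-(1-\mu(z))^{k_{t-1}}\le k_{t-1}\mu(z).$$

So the expected number of deep points is at most $k_{t-1}$.

For $k\le K$, Bonferroni's inequality gives

$$g(k)\le k-\binom k2\frac1K+\binom k3\frac1{K^2}\le k-\frac{k(k-1)}{3K}.$$

If $k_j^2\ge12K$, it follows that $k_{j+1}\le k_j-k_j^2/(12K)$, and hence $1/k_{j+1}\ge1/k_j+1/(12K)$. Thus either $k_{t-1}<\sqrt{12K}$ or $1/k_{t-1}\ge t/(12K)$. ∎

### B.4 Lemmas from Section 4.3

**Lemma 6.** *Let $\mu_1,\dots,\mu_A$ be laws on a set of size $B$, with possibly overlapping supports. Draw $m+1$ types independently from a law on $\{1,\dots,A\}$. For each of the first $m$ types draw $r$ independent training points from its law, and for the last draw $s$ independent test points. The probability that no test point equals a training point is at most $(A+B/(rs))/(m+1)$.*

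*Proof.* Condition on the counts $M_i$ of the types among all $m+1$ examples, and let $\nu=\sum_iM_i\mu_i$. The test type is $i$ with probability $M_i/(m+1)$. Let $\delta_i$ be the probability of no collision in that case.

If $M_i\ge2$, then $\nu-\mu_i\ge\nu/2$. Given the set $S$ of test points, no collision occurs with probability at most

$$e^{-r(\nu-\mu_i)(S)}\le e^{-r\nu(S)/2}\le\frac1{r\nu(S)}.$$

Lemma 1(a) and $M_i\mu_i\le\nu$ then give

$$M_i\delta_i\le1+\frac1{rs}\sum_{z:\nu(z)>0}\frac{M_i\mu_i(z)}{\nu(z)}.$$

This is trivially true for $M_i=1$ as well. Summing over the types that occur gives $\sum_iM_i\delta_i\le A+B/(rs)$. ∎

## C Missing proofs

### C.1 Proofs from Section 3

*Proof of Proposition 1.* Let $\Gamma$ range over the components formed by the training examples alone, and let $Y_\Gamma$ be the sum of the labels in $\Gamma$. By Theorem A, some $g_\Gamma\in\mathrm{GNN}^{\rm bin}$ is the indicator of the views occurring in $\Gamma$. The test example is joined to $\Gamma$ exactly when $\max_lg_\Gamma(z_l)=1$. ∎

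### C.2 Proofs from Section 4.1

*Proof of Theorem 1.* (a) Suppose the test graph is in class $i$. Different classes share no views, so its component contains only examples of class $i$, and the number of training examples in it is $T_i=T_{\mu_i,p_i}$. Given all classes and views, their labels are independent with mean $\eta_i$. Counting ties as errors, Hoeffding's inequality gives

$$\mathcal E\le\sum_ip_i|\eta_i|\ \mathbb E\,e^{-\eta_i^2T_i/2}.\tag{7}$$

For $|\eta|\le1$ we have $\eta^2e^{-\eta^2T}\le\eta^2/(1+\eta^2T)\le1/(1+T)$. Hence $\mathcal E\le\sum_ip_i\,\mathbb E(1+T_i)^{-1/2}$.

Apply Lemma 2 conditionally on the number $M_i\sim\mathrm{Bin}(m,p_i)$ of training graphs in class $i$. By (2), $\mathbb E[1/(M_i+1)]\le1/(mp_i)$. The square root and $\psi$ are concave and increasing, so Jensen's inequality, first over $M_i$ and then over $i$, gives

$$\mathcal E\le c_3\sum_{i:p_i>0}p_i\Big[\frac1{\sqrt{mp_i}}+\psi\Big(\frac{K_i}{mp_irs}\Big)\Big]\le c_3\Big[\sqrt{\frac Nm}+\psi\Big(\frac d{mrs}\Big)\Big].$$

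Together with $\mathcal E\le1$, this proves (a).

(b) We first recall the classical bound, which holds for every fixed scheme and every learner. Give each class probability $1/N$ and label mean $\pm\Delta$, with independent uniform signs, and reveal the class of every example. With $\Delta^2=\min\{1,N/(2m)\}$, inequality (3) shows that for some choice of signs

$$\mathcal E\ge\frac\Delta4\Big(1-\frac{\Delta^2m}N\Big)\ge\frac18\min\Big\{1,\sqrt{\frac N{2m}}\Big\}.\tag{8}$$

Next let $K=\lfloor d/N\rfloor$ and $J=\lfloor(N-1)/2\rfloor$, so that $JK\ge d/8$. Consider the paired model with $J$ pairs and uniform laws on $K$ indices. Split the other $d-2JK$ views among the other $N-2J\ge1$ classes, giving each at least one.

For every $\tau$, this model is an individualization scheme with parameters $N$ and $d$. Indeed, take one-node graphs with $N$ different labels, and use the views as the new labels. By Lemma 4 and $\psi(u/8)\ge\psi(u)/8$, some $\tau$ has

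$$\mathcal E\ge\frac1{192}\min\Big\{1,\psi\Big(\frac d{mrs}\Big)\Big\}.$$

The larger of this bound and (8) is at least $\Phi(N,d)/384$. ∎

*Proof of Theorem 2.* The bijections between twins identify the scheme with the paired model at $\tau\equiv1$. Changing $\tau$ only renames the views by a bijection. A comparison-based learner therefore has the same excess risk for every $\tau$, and Lemmas 3 and 4 bound its excess risk on the given scheme. Lemma 4 and (8) prove (b).

For (a), choose from each pair $j$ the class $i$ with the larger term in (7). The chosen terms sum to at least $\epsilon/2$. Set $P_j=p_i$ and $\Delta_j=|\eta_i|/2$. Since $1-\eta_i^2/4\ge e^{-\eta_i^2/2}$, Lemma 3 bounds the excess risk below by one eighth of the sum of the chosen terms. ∎

### C.3 Proofs from Section 4.2

*Proof of Theorem 3.* To reach $z_{t+l}$, the walk must find $z_t,\dots,z_{t+l-1}$ distinct and unmarked. Marks are independent of $F$, so this has probability at most $(1-1/t)^l$. The expected number of calls is at most $t+1+\sum_{l\ge1}(1-1/t)^l=2t$.

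Fix a class with $K$ views and law $\mu$. On these views, $F$ is a random mapping as in Lemma 5. Whatever the input seed, the output is either a marked deep view or the least view on a cycle of $F$.

With $w=12K/t^2$, Lemma 5 bounds the expected number of marked deep views by $\max\{w,\sqrt w\}\le w+1$. The expected number of cycles of length $k$ is

$$\frac1k\sum_{z_1,\dots,z_k\text{ distinct}}\ \prod_{l=1}^k\mu(z_l)\le\frac1k.$$

The expected number of cycles is therefore at most $1+\ln K\le K/t^2+2\ln t$. In total, the class has at most $13K/t^2+1+2\ln t$ views under $\mathrm{Chain}_t$ in expectation. Sum over the classes and apply Theorem A. ∎

### C.4 Proofs from Section 4.3

*Proof of Theorem 4.* Almost surely, views of examples with opposite labels have $f$-values differing by at least $\gamma$, so their distance is at least $\gamma/L>4\rho$. The learner is thus correct whenever some test view is within $4\rho$ of some training view.

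Fix optimal covers of the graphs and of the views. Assign each graph $G$ a center $G'$ with $\overline{\mathrm{dist}}(G,G')\le\rho$. Given the graphs, independently couple each sampled view $z$ of $G$ with a view $z'\sim\mu_{G'}$ within distance $\rho$. Send $z'$, by a fixed rule, to a center $z''$ of the view cover within distance $\rho$.

The points $z''$ are distributed as in Lemma 6, with the centers $G'$ as types, $A=\overline{\mathcal N}(\rho)$ and $B=\mathcal N(\rho)$. Two views with the same $z''$ are within $4\rho$ of each other, so Lemma 6 gives the claim. ∎

**Remark 1.** For $d\ge N\ge3$, the noise-free minimax error is of order $\min\{1,(N+d/(rs))/m\}$. The upper bound follows from Theorem 4. For the lower bound, (5) uses deterministic labels and applies to the schemes in the proof of Theorem 1(b), which gives the second term. For the first, give $N-1$ classes probability $\min\{1/(N-1),1/(2m)\}$ each and independent uniformly chosen deterministic labels, and put the remaining mass on the last class. By (3) with $\Delta=1$, the average error is at least $\frac18\min\{1,(N-1)/(2m)\}$.
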